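# Conditions for the Optimality of Aligned Bursts for Block Controllability in Poisson Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A plant served over a shared wireless channel is block controllable if $v\ge2$ consecutive transmissions succeed within a block of $T$ slots. Earlier work evaluates slot Aloha, block Aloha, and a hybrid of the two. We ask which random set of slots a controller should use in a Poisson network with Rayleigh fading. We optimize over all open-loop access laws that use every slot with the same probability, assuming that $v$ divides $T$. At a fixed access probability of at most $v/T$, a single burst of $v$ slots on a common grid is optimal whenever such a burst succeeds with probability at least $(1-1/v)^v$. If the network is dense, the noise is small, and the path-loss exponent is at least 4, these aligned bursts are the unique optimum even when the access probability is free. This gives the minimum steady-state mean peak control latency over these laws in closed form. In dense noiseless networks, slot-dependent access probabilities gain less than a factor 4. For every exponent below 4, they give a strict gain when $v$ and $T/v$ are large enough.

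**Index Terms**—Wireless control, controllability, random access, success runs, stochastic geometry.

## I. Introduction

When many feedback loops share one wireless channel, the access protocol decides which plants can be steered. A linear plant with controllability index $v$ reaches its target after $v$ inputs. In the control scheme of [1], [2], one lost input forces the controller to start again. The useful event is therefore a run of $v$ successes within the $T$ slots between two state measurements.

Throughput depends only on the probability with which each slot is used. A run also depends on how the slots used by one controller are arranged. Das *et al.* [1, Prop. 1] observed this for $T=v=2$, where using both slots or neither beats two independent coin flips with the same access probability. This leads to our question: *among all random access patterns with a given access probability, which one maximizes controllability?*

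A short burst causes little interference, but one failure ruins it. A long burst allows a restart. The patterns of the interferers also shape the correlation between failures, so a mixture of lengths, offsets, and gaps could beat both. We give explicit conditions under which no such mixture helps.

### A. Related Work

Ghatak *et al.* [2] studied block controllability in Poisson networks under slot Aloha and block Aloha, and learned the Aloha parameter online. Das *et al.* [1] combined the two protocols, added age and latency metrics, and tuned three access probabilities by grid search. Both works optimize within a fixed family of protocols. To our knowledge, no upper bound over general access patterns was known.

On the communication side, Baccelli *et al.* [3] optimized slotted Aloha in Poisson networks. Błaszczyszyn and Mühlethaler [4] showed that it outperforms non-slotted Aloha for packets of a fixed length. Haenggi and Smarandache [5] computed joint success probabilities under correlated interference, and we use their formula. Zhong *et al.* [6] studied how random access changes this correlation and the local delay. Our optimal protocol is slotted Aloha with slots $v$ times longer, and its performance follows from [3], [5]. The new part is the converse.

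Success runs are well understood for independent or exchangeable trials (see, e.g., [7]). Under a general access law, the trials are neither. Our proof starts from the Hunter–Worsley union bound [8], [9] and controls its terms by a new inequality for sliding maxima.

### B. Contributions

We call an access law *uniform* if it uses every slot with the same probability $d$. The dependence between slots is arbitrary.

- We bound the controllability probability of every uniform law (Theorem 1). The bound is attained by aligned bursts if $v\mid T$, $d\le v/T$, and a burst succeeds with probability at least $(1-1/v)^v$.
- For $v\mid T$, dense networks, and small noise, we find the unique best uniform law over all $d$ when the path-loss exponent $\alpha$ is at least $4v/(v+1)$. For $\alpha\ge3$, the same law is within a factor $1.027$ of the best uniform law (Theorem 2).
- In dense noiseless networks with $v$ fixed, its gain over the hybrid law of [1] is unbounded as $T$ grows (Proposition 1). We also show that uniformity forces a steep trade-off with information age in sufficiently dense noiseless networks (Corollary 1).
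- We show that longer bursts can win at high load or small $\alpha$, and that non-uniform laws can win for $\alpha<4$ (Propositions 2 and 3).

We do not settle whether a non-uniform law can win for $\alpha\ge4$. Table I lists the main symbols.

**Table I: Key notation**

| Symbol | Description |
|---|---|
| $T$, $v$ | Block length and controllability index |
| $A$, $\mu$, $d$ | Access pattern, its law, and access probability |
| $C$ | Set of clear slots |
| $\delta$, $\sigma$, $\kappa$ | $2/\alpha$, noise level, and contention level |
| $g$, $q$ | Load and success probability of an aligned burst |
| $\Pi(\mu)$, $Z(\mu)$ | Probabilities of a run of $v$ successes and of at least one success |

## II. Network Model

We use the network of [1]. The controllers form a homogeneous Poisson point process (PPP) $\Phi$ of density $\lambda$ in the plane. The typical actuator is at the origin, at a fixed distance $r_0$ from its controller, which has index $0$. By Slivnyak's theorem, the other controllers form the same PPP. Controller $j$ is at distance $r_j$ from the origin.

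The slots of a block are $[T]=\{1,\dots,T\}$, and $2\le v\le T$. Controller $j$ transmits in the slots of its *access pattern* $A_j\subseteq[T]$.

### A. Propagation Model and Transmission Success

The transmit power is $\xi$, the noise power is $N_o\ge0$, and the path-loss exponent is $\alpha>2$. The fading powers $H_j(t)$ are independent unit-mean exponential variables. For a decoding threshold $\gamma>0$, slot $t$ is *clear* if

$$
\xi H_0(t)r_0^{-\alpha}>\gamma\Big(N_o+\sum_{j\ne0}\mathbf 1\{t\in A_j\}\,\xi H_j(t)r_j^{-\alpha}\Big).
$$

Let $C$ be the set of clear slots. The typical controller succeeds exactly in the slots of $A_0\cap C$. The physical parameters enter through

$$
\delta=\frac2\alpha,\qquad \sigma=\frac{\gamma N_or_0^\alpha}{\xi},\qquad \kappa=\lambda\pi r_0^2\gamma^\delta\,\Gamma(1+\delta)\Gamma(1-\delta).
$$

We also use the sequence

$$
D_0=0,\qquad D_1=1,\qquad D_{n+1}=(1+\delta/n)D_n\quad(n\ge1). \tag{1}
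$$

The ratio $D_n/n$ strictly decreases, and $D_{n+1}-D_n=\delta D_n/n$. Hence $D_n$ is increasing and strictly concave on $n\ge0$. Since $1+\delta/n\ge(1+1/n)^\delta$, we also have $D_n\ge n^\delta$.

### B. Control System

Each plant is linear, and its controller receives the state at the start of each block. The controller computes $v$ inputs that bring the state estimate to the target. If a slot passes without a delivery, it computes a new sequence. The target is reached once $v$ consecutive inputs arrive. As in [1], the controller fills its remaining transmissions with dummy packets, so acknowledgments do not alter $A_j$.

## III. Communication-Control Co-design

**Definition 1 (Access law).** An access law is a probability distribution $\mu$ on the subsets of $[T]$. The controllers draw their patterns from $\mu$ independently of one another, of the locations, and of the fading. We write $A$ for a pattern with law $\mu$. The law is *uniform* with access probability $d>0$ if $\mathbb P(t\in A)=d$ for every $t\in[T]$.

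Slot Aloha includes each slot independently with probability $d$. Block Aloha takes $A=[T]$ with probability $d$ and $A=\emptyset$ otherwise. The *hybrid law* of [1] takes the whole block with probability $p_{\rm B}$ and otherwise uses slot Aloha with probability $p_{\rm S}$. All three are uniform. The rule in [1] that assigns later access modes according to past successes uses feedback and lies outside Definition 1.

A *window* is a set $W_t=\{t,\dots,t+v-1\}\subseteq[T]$.

**Definition 2 (Controllability [1], [2]).** A block is controllable if $A_0\cap C$ contains a window. We denote the probability of this event by $\Pi(\mu)$.

**Definition 3 (Aligned bursts).** Let $v\mid T$ and $d\le v/T$. Under aligned bursts, $A$ equals each of the disjoint windows $W_1,W_{v+1},\dots,W_{T-v+1}$ with probability $d$, and is empty otherwise.

### A. Controllability Analysis

We begin with the joint law of the clear slots, which is a direct extension of [5, Thm. 1].

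**Lemma 1.** *For every access law and every $S\subseteq[T]$, we have $\mathbb P(S\subseteq C)=e^{-F(S)}$, where*

$$
F(S)=\sigma|S|+\kappa\,\mathbb E\,D_{|A\cap S|}.
$$

*Proof.* See Appendix A. ∎

For a uniform law, define

$$
g=\kappa D_vd,\qquad q=e^{-g-v\sigma},\qquad g_0=v\ln\frac v{v-1}-v\sigma .
$$

We call $g$ the load. By Lemma 1, an aligned burst succeeds with probability $q$, so aligned bursts achieve

$$
\Pi=\frac{dT}{v}\,q=\frac{T}{v\kappa D_v}\,g\,e^{-g-v\sigma}. \tag{2}
$$

Suppose for a moment that slots were independently clear with probability $x$. An interval of $v+n$ slots would then contain a clear window with probability at most $x^v(1+n(1-x))$. If $1-x\le1/v$, this is at most $x^v/v$ per slot, so a longer burst would not help.

This argument fails in the network. Where the bursts of other controllers end, a slot next to a clear window can fail with probability of order $v^{-\delta}$, far above $1/v$. The next lemma shows that any such excess also makes the preceding windows less likely to be clear.

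For $1\le t\le T-v$, let $W_t^+=\{t,\dots,t+v\}$ and

$$
h_t=F(W_t^+)-F(W_{t+1}),\qquad a_t=\kappa D_v\,\mathbb P(W_t^+\subseteq A),\qquad \beta_t=\sigma+\frac{g-(1-\delta)a_t}{v}.
$$

For every window, put $w_t=\mathbb P(W_t\subseteq C)/q$.

**Lemma 2.** *For a uniform law and $1\le t\le u\le\min\{t+v,\,T-v+1\}$,*

$$
w_t\le\exp\Big(-\sum_{j=t}^{u-1}(h_j-\beta_j)\Big). \tag{3}
$$

*Proof.* See Appendix B. ∎

The following deterministic inequality turns these local constraints into a bound for an interval of any length.

**Lemma 3.** *Let $w_0,\dots,w_n\ge0$, $h_0,\dots,h_{n-1}\ge0$, and real numbers $\beta_0,\dots,\beta_{n-1}$ satisfy (3) for all $0\le t\le u\le\min\{t+v,n\}$. Then*

$$
w_0+\sum_{j=0}^{n-1}w_{j+1}(1-e^{-h_j})\le1+\sum_{j=0}^{n-1}\max\Big\{1-e^{-\beta_j},\frac1{v+1}\Big\}. \tag{4}
$$

*Proof.* See Appendix C. ∎

Together, the lemmas give a converse for all uniform laws. We write $x_+=\max\{x,0\}$.

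**Theorem 1.** *Every uniform law $\mu$ with load $g$ satisfies*

$$
\Pi(\mu)\le\frac{Te^{-g-v\sigma}}{v\kappa D_v}\Big[g+c\,(g-g_0)_+^2\Big],\qquad c=\frac{(T-v)(v-1)}{4Tv(1-\delta)}. \tag{5}
$$

*Suppose also that $v\mid T$ and $d\le v/T$. If $g\le g_0$, or equivalently $q\ge(1-1/v)^v$, then aligned bursts maximize $\Pi$ among the uniform laws with access probability $d$. If $g<g_0$, they are the only maximizer.*

*Proof.* See Appendix D. ∎

**Remark 1.** The condition $g<g_0$ holds whenever $q\ge1/e$, for every $v\ge2$ and $\alpha>2$. It can be checked from the measured success rate of the bursts.

### B. Latency Analysis

Let the same law be used independently in every block, with the locations fixed. We recall two metrics from [1].

- The *peak control latency* of a controllable block is the number of blocks since the previous controllable block.
- The *peak age* of a block with a success is $T$ times the number of blocks since the previous such block, plus the index of its first successful slot.

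Block $0$ counts as controllable. Let $Z(\mu)=\mathbb P(A_0\cap C\ne\emptyset)$. The next statement is an instance of Kac's recurrence formula [10].

**Lemma 4.** *Let $\Pi(\mu)>0$. As $k\to\infty$, the mean peak control latency of block $k$, given that it is controllable, tends to $1/\Pi(\mu)$. Its mean peak age, given a success, tends to a value between $T/Z(\mu)+1$ and $T/Z(\mu)+T$.*

*Proof.* Given $\Phi$, the blocks are independently controllable with some probability $p$. Here $p>0$ almost surely, since $\sum_jr_j^{-\alpha}<\infty$. The latency multiplied by the indicator that block $k$ is controllable has conditional mean $p\sum_{i=0}^{k-1}(1-p)^i$, which increases to $1$. Take expectations and divide by $\mathbb Ep=\Pi(\mu)$. The same argument applies to blocks with a success, and the index of the first success lies in $[T]$. ∎

Minimizing the steady-state mean peak control latency is therefore the same as maximizing $\Pi$.

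### C. Access Probability Optimization

We now optimize the access probability together with the pattern. The value (2) is largest at $g=1$, where it equals

$$
\Pi^\star=\frac{T\,e^{-1-v\sigma}}{v\kappa D_v}.
$$

This load is feasible for aligned bursts when $\kappa D_v\ge T/v$. We call such a network *dense*.

**Theorem 2.** *Consider a dense network with $v\mid T$ and $\sigma\le1/(2v^2)$. Suppose that one of the following holds:*

*(a) $\alpha\ge4v/(v+1)$, which includes every $\alpha\ge4$;*

*(b) $\alpha\ge3$ and $T\le3v$;*

*(c) $\alpha\ge3$, $v\le10$, and $\sigma=0$.*

*Then the maximum of $\Pi$ over all uniform laws is $\Pi^\star$, and it is attained only by aligned bursts with $d=1/(\kappa D_v)$. The minimum steady-state mean peak control latency over uniform laws is $v\kappa D_v\,e^{1+v\sigma}/T$ blocks.*

*If (a)–(c) are replaced by the single condition $\alpha\ge3$, then every uniform law satisfies $\Pi\le2e^{-2/3}\,\Pi^\star<1.027\,\Pi^\star$.*

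*Proof.* See Appendix E. ∎

For long blocks, no tuning of slot Aloha, block Aloha, or their hybrid comes close to this value.

**Proposition 1.** *In a dense network with $v\mid T$ and $\sigma=0$, every hybrid law satisfies*

$$
\frac{\Pi}{\Pi^\star}\le vD_v\,T^{-1+1/v}+v^2\Big(\frac{v^2}{eT}\Big)^{v-1}.
$$

*For fixed $v$, the right side tends to zero as $T\to\infty$.*

*Proof.* See Appendix F. ∎

Theorem 1 also quantifies the trade-off between age and controllability.

**Corollary 1.** *Let $\sigma=0$, $2v\mid T$, and $\kappa\ge T$. The maximum of $Z$ over all access laws is $Z^\star=T/(e\kappa)$. For $\theta\in(0,1]$, every uniform law with $Z\ge\theta Z^\star$ has*

$$
\Pi\le K e^{-\theta v^{\delta}/6}\,\Pi^\star,
$$

*where $K$ depends only on $\alpha$. In contrast, some non-uniform law has $Z\ge Z^\star/2$ and $\Pi=\Pi^\star/2$.*

*Proof.* See Appendix G. ∎

In this regime, the steep trade-off comes from using one access probability throughout the block.

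### D. Limits of the Optimality Results

Some restriction on the load is needed in Theorem 1, and some restriction on $\alpha$ is needed in Theorem 2.

**Proposition 2.**

*(i) If $2v\mid T$, $d\le v/T$, and $\delta g>g_0$, then a uniform law with bursts of length $2v$ strictly beats aligned bursts at the same $d$.*

*(ii) Let $\alpha\le5/2$ and $\sigma=0$. For all sufficiently large $v$, every dense network with $2v\mid T$ has a uniform law with $\Pi>\Pi^\star$.*

*(iii) There is a constant $g_1=g_1(T,v,\alpha)$ such that, for $g\ge g_1$, block Aloha is the unique maximizer of $\Pi$ among the uniform laws with load $g$.*

*Proof.* See Appendix H. ∎

**Remark 2.** Treating the slots as independent, as in the mean-field analysis of [1], amounts to putting $\delta=1$ in (1). The computation in part (ii) then prefers bursts of length $2v$ to bursts of length $v$ for large $v$, whatever the true exponent. Theorem 2 therefore depends on the correlation of the interference.

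Finally, we drop uniformity.

**Proposition 3.** *Consider dense networks with $v\mid T$ and $\sigma=0$.*

*(i) Every access law satisfies $\Pi<4\Pi^\star$.*

*(ii) If $\alpha<4$, then for every sufficiently large $v$, and all $T$ sufficiently large in terms of $v$ and $\alpha$, some access law has $\Pi>\Pi^\star$. For $\alpha=3$, $v=10$, and $T\ge3000$, some access law beats every uniform law.*

*Proof.* See Appendix I. ∎

## IV. Numerical Results

Table II compares optimally tuned block Aloha with the optimum of Theorem 2 in a dense noiseless network with $T=2v$. The entries are obtained by maximizing (10) numerically over $g$. They do not depend on the density.

**Table II: Best value of $\Pi/\Pi^\star$ for block Aloha, $T=2v$**

| | $v=2$ | $v=3$ | $v=5$ |
|---|---|---|---|
| $\alpha=3$ | 0.82 | 0.85 | 0.87 |
| $\alpha=4$ | 0.75 | 0.76 | 0.78 |

Block Aloha loses 13% to 25% even when the block holds only two bursts. The loss is larger at $\alpha=4$. There, failures are more strongly correlated, so a restart within the same burst is worth less.

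## V. Conclusion

We optimized block controllability over all uniform open-loop access laws. In dense networks with small noise, $v\mid T$, and $\alpha\ge4$, the unique optimum sends at most one burst of $v$ slots on a common grid, at unit load. This also gives the exact minimum steady-state mean peak control latency in that class. For $\alpha<4$, overlapping bursts with non-uniform access probabilities can beat aligned bursts. Whether a non-uniform law can do so for $\alpha\ge4$ remains open.

## Appendix A: Proof of Lemma 1

Let $f(r)=(1+\gamma(r_0/r)^\alpha)^{-1}$. Given the locations and patterns, the slots are independent. Averaging over the fading, all slots of $S$ are clear with conditional probability

$$
e^{-\sigma|S|}\prod_{j\ne0}f(r_j)^{|A_j\cap S|}.
$$

The generating functional of the independently marked PPP gives

$$
F(S)=\sigma|S|+\mathbb E\Big[\lambda\int_{\mathbb R^2}\big(1-f(|x|)^{|A\cap S|}\big)\,dx\Big].
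$$

By [5, Thm. 1] with transmit probability one, for $n\ge1$,

$$
\lambda\int_{\mathbb R^2}(1-f(|x|)^n)\,dx=\kappa\,\frac{\Gamma(n+\delta)}{\Gamma(n)\Gamma(1+\delta)}=\kappa D_n .
$$

The integral vanishes for $n=0$, and the lemma follows.

## Appendix B: Proof of Lemma 2

Let $\psi(n)=D_n-nD_v/v$. This sequence is concave, with $\psi(0)=\psi(v)=0$, so $\psi\ge0$ on $\{0,\dots,v\}$. By (1), $\psi(v+1)=-(1-\delta)D_v/v$. Uniformity gives $\mathbb E|A\cap S|=d|S|$, and hence

$$
F(S)=|S|(\sigma+g/v)+\kappa\,\mathbb E\,\psi(|A\cap S|). \tag{6}
$$

Call an index $j$ *full* if $W_j^+\subseteq A$. Put $\phi_j(A)=0$ if $j$ is full, and otherwise put

$$
\phi_j(A)=\psi(|A\cap W_j^+|)-\psi(|A\cap W_{j+1}|).
$$

For a full index, this difference would equal $\psi(v+1)$. Thus (6) gives

$$
h_j-\beta_j=\kappa\,\mathbb E\,\phi_j(A),\qquad -\ln w_t=\kappa\,\mathbb E\,\psi(|A\cap W_t|).
$$

It suffices to prove, for every fixed pattern $A$, that

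$$
\sum_{j=t}^{u-1}\phi_j(A)\le\psi(|A\cap W_t|). \tag{7}
$$

*1) No index in the sum is full.* Let $m_j=|A\cap\{j,\dots,t+v-1\}|$, with $m_{t+v}=0$. We claim that $\phi_j(A)\le\psi(m_j)-\psi(m_{j+1})$.

If $j\notin A$, both sides vanish. If $j\in A$, the left side is the increment of $\psi$ at $|A\cap W_{j+1}|$, and the right side is its increment at $m_{j+1}$. Since $m_{j+1}\le|A\cap W_{j+1}|$, the claim follows from concavity. The sum in (7) is therefore at most $\psi(m_t)-\psi(m_u)\le\psi(m_t)$.

*2) The general case.* Full indices contribute zero. Remove them, and apply the first case to each remaining stretch of consecutive indices. A stretch starting at $t$ contributes at most $\psi(|A\cap W_t|)$. Any other stretch starts at $j+1$ for a full index $j$. Then $W_{j+1}\subseteq A$, so that stretch contributes at most $\psi(v)=0$. This proves (7).

## Appendix C: Proof of Lemma 3

*1) Reduction to sliding maxima.* Define

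$$
x_j=\min\Big\{e^{-\beta_j},\frac v{v+1}\Big\},\qquad z_0=1,\qquad z_{j+1}=z_jx_je^{h_j},
$$

$$
M_t=\max\{z_u:t\le u\le\min(t+v,n)\},\qquad y_t=\frac{z_t}{M_t}.
$$

Since $x_j\le e^{-\beta_j}$, condition (3) gives $w_t\le z_t/z_u$ for each admissible $u$. Thus $w_t\le y_t\le1$, and $y_n=1$. Using $z_{j+1}e^{-h_j}=x_jz_j$, we bound the left side of (4) by

$$
y_0+\sum_{j=0}^{n-1}\Big(y_{j+1}-\frac{x_jz_j}{M_{j+1}}\Big)=1+\sum_{j=0}^{n-1}\Big(y_j-\frac{x_jz_j}{M_{j+1}}\Big).
$$

Let $\Delta_j=z_j(1/M_j-1/M_{j+1})_+$, so that $z_j/M_{j+1}\ge y_j-\Delta_j$. As $x_j\le v/(v+1)$, the $j$th summand on the right is at most

$$
(1-x_j)y_j+x_j\Delta_j\le(1-x_j)+\frac{v\Delta_j-(1-y_j)}{v+1}.
$$

The right side of (4) equals $1+\sum_j(1-x_j)$. It remains to prove

$$
v\sum_{j=0}^{n-1}\Delta_j\le\sum_{i=0}^{n-1}(1-y_i). \tag{8}
$$

*2) Proof of (8).* If $\Delta_j>0$, then $M_{j+1}>M_j$. The new maximum must be the newly included term, so $j+v+1\le n$ and $M_{j+1}=z_{j+v+1}$.

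Fix $i\in\{0,\dots,n-1\}$. Let $j_1<\dots<j_p$ be the indices in $[i-v,i-1]$ with $\Delta_j>0$, and suppose $p\ge1$. We use three facts.

- The indices $j_1,\dots,j_p$ and $i$ lie in $[j_1,j_1+v]$. Hence $z_{j_s}\le M_{j_1}$ and $z_i\le M_{j_1}$.
- For $s<p$, the index $j_s+v+1$ lies in $[j_{s+1},j_{s+1}+v]$. Hence $M_{j_s+1}\le M_{j_{s+1}}$.
- The index $j_p+v+1$ lies in $[i,i+v]$. Hence $M_{j_p+1}\le M_i$.

Consequently,

$$
\sum_{s=1}^p\Delta_{j_s}\le M_{j_1}\sum_{s=1}^p\Big(\frac1{M_{j_s}}-\frac1{M_{j_s+1}}\Big)\le1-\frac{M_{j_1}}{M_i}\le1-y_i .
$$

The bound $\sum_s\Delta_{j_s}\le1-y_i$ also holds when $p=0$. Now sum over $i$. Each $j$ with $\Delta_j>0$ is counted for $i=j+1,\dots,j+v$, and all of these values are at most $n-1$. This gives (8).

## Appendix D: Proof of Theorem 1

*1) One interval.* Let $I\subseteq[T]$ be an interval with first slot $t$ and $|I|\ge v$. Let $R_I$ be the event that $I\cap C$ contains a window. The leftmost such window is either $W_t$ or is preceded by a slot of $I$ that is not clear. By Lemma 1,

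$$
\mathbb P(j\notin C,\ W_{j+1}\subseteq C)=q\,w_{j+1}(1-e^{-h_j}).
$$

We thus obtain the Hunter–Worsley bound, to which Lemmas 2 and 3 apply after a shift of indices:

$$
\begin{aligned}
\mathbb P(R_I)&\le q\Big[w_t+\sum_{j:W_j^+\subseteq I}w_{j+1}(1-e^{-h_j})\Big]\\
&\le q\Big[1+\sum_{j:W_j^+\subseteq I}\max\Big\{1-e^{-\beta_j},\frac1{v+1}\Big\}\Big].
\end{aligned} \tag{9}
$$

The sum has $|I|-v$ terms. Therefore,

$$
\mathbb P(R_I)\le q\Big[\frac{|I|}v+\sum_{j:W_j^+\subseteq I}\Big(1-\frac1v-e^{-\beta_j}\Big)_+\Big].
$$

This last bound also holds for $|I|<v$, when $R_I$ is impossible.

*2) Averaging over the pattern.* The pattern $A_0$ is independent of $C$. Split it into its maximal intervals, which we call components, and apply the union bound. Since $\mathbb E|A_0|=dT$,

$$
\Pi(\mu)\le\frac q{\kappa D_v}\Big[\frac{gT}v+\sum_{j=1}^{T-v}a_j\Big(1-\frac1v-e^{-\beta_j}\Big)_+\Big].
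$$

By the definition of $g_0$,

$$
e^{-\beta_j}=\Big(1-\frac1v\Big)\exp\Big(-\frac{g-g_0-(1-\delta)a_j}{v}\Big).
$$

Using $1-e^{-x}\le x$ and then maximizing over $a_j\ge0$, we bound the $j$th summand by

$$
\frac{v-1}{v^2}\,a_j\big(g-g_0-(1-\delta)a_j\big)_+\le\frac{v-1}{v^2}\cdot\frac{(g-g_0)_+^2}{4(1-\delta)}.
$$

This proves (5). For $g\le g_0$, the bound equals (2).

*3) Uniqueness.* Let $g<g_0$, so that $1-e^{-\beta_j}<1/v$ for every $j$. By (9), $\mathbb P(R_I)<q|I|/v$ whenever $|I|>v$. The same strict inequality holds for $0<|I|<v$. Under a maximizer, all components therefore have length $v$.

Let $s_t$ be the probability that a component starts at $t$, with $s_t=0$ for $t\le0$. Uniformity gives $s_{t-v+1}+\dots+s_t=d$ for all $t\in[T]$. By induction, $s_t=d$ if $t\equiv1\pmod v$, and $s_t=0$ otherwise.

Finally, two components are both clear with positive probability. The union bound is thus strict unless $A_0$ has at most one component almost surely. Hence the maximizer is the law of Definition 3.

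## Appendix E: Proof of Theorem 2

We have $g_0>1+1/(2v)-v\sigma\ge1$. With $y=g-1$, inequality (5) becomes

$$
\frac{\Pi(\mu)}{\Pi^\star}\le e^{-y}\big[1+y+c(g-g_0)_+^2\big].
$$

If $g\le g_0$, the right side is at most $1$, with equality only at $g=1$. At that load, Theorem 1 identifies the unique maximizer.

If $g>g_0$, then $y>0$. The right side is then less than $1$ provided that

$$
c(g-g_0)^2\le y^2/2+y^3/6 .
$$

In case (a), $1-\delta\ge(v-1)/(2v)$. In case (b), $1-\delta\ge1/3$ and $(T-v)/T\le2/3$. Both cases give $c\le1/2$, which suffices because $g-g_0\le y$.

In case (c), $c\le0.675$ and $g-g_0\le y-0.05$. For $y\le0.1$, we have $y-0.05\le y/2$, which suffices. For $y>0.1$,

$$
\frac{y^2}2+\frac{y^3}6-0.675(y-0.05)^2=y\Big[\frac{(y-0.525)^2}6+0.0215625\Big]-0.0016875>0 .
$$

The latency statement follows from Lemma 4.

Finally, $\alpha\ge3$ always gives $c\le3/4$. On $y\ge0$, the function $e^{-y}(1+y+3y^2/4)$ is largest at $y=2/3$, where it equals $2e^{-2/3}$.

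## Appendix F: Proof of Proposition 1

Suppose first that the typical controller takes block access. Removing the slot-access interferers can only enlarge $C$. Given the remaining interferers, the slots are independently clear with a common probability $p$, and $\mathbb Ep=e^{-\kappa p_{\rm B}}$. A run has conditional probability at most $\min\{1,Tp^v\}\le T^{1/v}p$. This case contributes at most

$$
T^{1/v}p_{\rm B}e^{-\kappa p_{\rm B}}\le T^{1/v}/(e\kappa).
$$

Suppose next that it takes slot access. By (6), each window is clear with probability at most $e^{-\kappa D_vd}$, and $d\ge p_{\rm S}$. This case contributes at most

$$
Tp_{\rm S}^v\,e^{-\kappa D_vp_{\rm S}}\le T\big(v/(e\kappa D_v)\big)^v .
$$

Add the two bounds, divide by $\Pi^\star$, and use $\kappa D_v\ge T/v$.

## Appendix G: Proof of Corollary 1

Let $d_t=\mathbb P(t\in A)$. Then $Z\le\sum_td_te^{-\kappa d_t}\le T/(e\kappa)$. Equality holds when $A$ is each singleton with probability $1/\kappa$ and is otherwise empty.

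A uniform law has $Z\le dT$. Hence $Z\ge\theta Z^\star$ forces $g\ge\theta D_v/e\ge\theta v^\delta/e$. By (5),

$$
\frac\Pi{\Pi^\star}\le e^{1-g}\Big(g+\frac{g^2}{4(1-\delta)}\Big)\le Ke^{-g/2}\le Ke^{-\theta v^\delta/6}.
$$

For the last claim, give probability $1/\kappa$ to each singleton in the first half of the block. Give probability $1/(\kappa D_v)$ to each aligned window in the second half. These probabilities sum to at most $1$, and the remaining mass goes to $\emptyset$. The two halves do not interfere, so Lemma 1 gives $Z\ge Z^\star/2$ and $\Pi=\Pi^\star/2$.

## Appendix H: Proof of Proposition 2

*1) Bursts of length $2v$.* Split the block into intervals of $2v$ slots, and let $A$ be each of them with probability $d$. Such an interval cannot hold two separate runs of length at least $v$. The first inequality in (9) is therefore an equality, and

$$
\Pi=\frac{dT}{2v}\,q\,\big[1+v(1-e^{-\sigma-\delta g/v})\big]. \tag{10}
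$$

This exceeds (2) exactly when $\delta g>g_0$, which proves (i).

For (ii), take $g=3/2$. This is feasible because $d\le3v/(2T)$ in a dense network. As $v\to\infty$,

$$
\frac\Pi{\Pi^\star}\to\frac{3}{4\sqrt e}\Big(1+\frac{3\delta}2\Big)\ge\frac{1.65}{\sqrt e}>1,
$$

where we used $\delta\ge4/5$ and $1.65^2>e$.

*2) High load.* Assume $g\ge D_v$, so that $\kappa d\ge1$. Let $f(S)=\mathbb P(S\subseteq A)e^{-F(S)}$. For nonempty $S$, its value under block Aloha is $f_0(S)=d\,e^{-\sigma|S|-\kappa dD_{|S|}}$. By inclusion–exclusion,

$$
\Pi(\mu)=\sum_{J\ne\emptyset}(-1)^{|J|+1}f(S_J),\qquad S_J=\bigcup_{t\in J}W_t,
$$

where $J$ ranges over sets of window indices. Define $L(S)$ by

$$
1-L(S)=\frac{f(S)}{f_0(S)}=\frac{\mathbb P(S\subseteq A)}d\exp\Big(-\kappa\,\mathbb E\Big[D_{|A\cap S|}-\frac{|A\cap S|}{|S|}D_{|S|}\Big]\Big).
$$

Put $\varepsilon=\kappa\,\mathbb P(A\notin\{\emptyset,[T]\})$ and $\varepsilon'=\min\{\varepsilon,1\}$. The first factor on the right lies between $(1-\varepsilon)_+$ and $1$. The quantity in square brackets lies in $[0,T]$ and vanishes for $A\in\{\emptyset,[T]\}$. Hence

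$$
0\le L(S)\le(1+T)\varepsilon' .
$$

Every other pattern contains exactly one slot of some adjacent pair. Since $v\ge2$, some window $W$ satisfies $\mathbb P(0<|A\cap W|<v)\ge\varepsilon/(\kappa T)$. With $b=\min_{0<n<v}\psi(n)>0$, we get

$$
L(W)\ge1-e^{-b\varepsilon/T}\ge(1-e^{-b/T})\,\varepsilon' .
$$

For $|J|=1$, we have $f_0(S_J)=dq$. For $|J|\ge2$, we have $|S_J|\ge v+1$, so $f_0(S_J)\le dq\,e^{-\delta g/v}$. The value of block Aloha therefore exceeds $\Pi(\mu)$ by at least

$$
dq\,\varepsilon'\big[1-e^{-b/T}-2^T(1+T)e^{-\delta g/v}\big].
$$

For large $g$, this is positive unless $\varepsilon=0$, in which case $\mu$ is block Aloha. This proves (iii).

## Appendix I: Proof of Proposition 3

*1) Upper bound.* Let $\ell=\lceil v/2\rceil$. For an interval $S$ of length $\ell$, put $p=\mathbb P(S\subseteq A)$. Lemma 1 gives

$$
\mathbb P(S\subseteq A_0\cap C)\le p\,e^{-\kappa D_\ell p}\le1/(e\kappa D_\ell).
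$$

There are at most $T$ such intervals, and a successful window contains $v-\ell+1>v/2$ of them. Concavity gives $D_\ell\ge D_v/2$. By Markov's inequality,

$$
\Pi\le\frac{T}{e\kappa D_\ell(v-\ell+1)}<4\Pi^\star .
$$

*2) Overlapping bursts.* Let $T=mv$. For $i=1,\dots,m-1$, let $A$ equal $B_i=\{(i-1)v+1,\dots,iv+1\}$ with probability $1/(\kappa D_v)$, and let $A$ be empty otherwise. Each burst has $v+1$ slots and shares one slot with each neighbor.

Put $\eta=1/D_v$. For $2\le i\le m-2$, each of the two windows in $B_i$ has $F=1+\eta$, and $F(B_i)=1+\delta/v+2\eta$. The burst thus contains a clear window with probability $\rho/e$, where

$$
\rho=2e^{-\eta}-e^{-2\eta-\delta/v}=1-(1-e^{-\eta})^2+e^{-2\eta}(1-e^{-\delta/v}).
$$

It follows that $\Pi\ge(1-3/m)\,\rho\,\Pi^\star$.

If $\alpha<4$, then $\eta^2\le v^{-2\delta}=o(1/v)$, so $\rho=1+(\delta+o(1))/v$. Thus $\rho>1$ for large $v$, and $\Pi>\Pi^\star$ once $m$ is large.

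For $\alpha=3$ and $v=10$, (1) gives $D_{10}=5.085\ldots$, and hence $\rho>1.011$. For $m\ge300$, we obtain $\Pi>\Pi^\star$. By Theorem 2(c), this law beats every uniform law.
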